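\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Standing Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}_K}
\newcommand{\W}{\mathcal{W}_o}

\title{A Short Proof of the Gaussian Mechanism Design Theorem\\ for Prescribed Privacy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Releasing the inputs and outputs of a linear system can reveal its initial state. Hosseinalizadeh and Monshizadeh proved that, on a finite horizon where the observability matrix has full column rank, correlated Gaussian output noise can give the best unbiased estimate of this state any prescribed positive definite covariance. Their argument uses the general solution of linear matrix equations and two characterizations of detectability. We prove the full theorem from one identity, which writes their parametrization as a trial matrix corrected by its own residual. For a small positive multiple of the identity matrix the correction is positive semidefinite, so the corrected matrix is positive definite. The proof needs no auxiliary lemma, change of basis or kernel argument. The same identity solves their convex design problem in closed form.
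\end{abstract}

\noindent\textit{Keywords:} Privacy, Gaussian mechanism, observability Gramian, linear matrix equations.

\section{Introduction}\label{sec:intro}

Measurements sent from a plant to a remote monitor may tell an eavesdropper more than their owner intends. Temperature records from a few rooms, for example, can determine the earlier temperatures of all the rooms, and thereby suggest which were occupied. Noise added before release limits such inference. As some state components are more sensitive than others, it is useful to control the shape of the eavesdropper's uncertainty as well as its size.

\textit{Related studies.}
Two lines of work are relevant: noise design for privacy, and definite solutions of matrix equations. In the first, noise is calibrated through differential privacy by \citet{leny}, \citet{wang} and \citet{ren}, and through Fisher information by \citet{farokhi}. \citet{hm} prescribe the entire error covariance of the adversary's estimate of the initial state. Their main result (Theorem~5 there) shows that every positive definite prescription can be met when the observability matrix has full column rank, and parametrizes the solutions of the design equation. Their Theorem~7 gives the value of a convex program that selects one solution.

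In the second line, the design equation is a case of $AXA^*=B$. The general solution of this equation goes back to \citet{penrose}. Its semidefinite or definite solutions were studied by \citet{khatri}, \citet{baksalary}, \citet{dai} and \citet{gross}, using generalized inverses or the singular value decomposition. \citet{tian} studies inequalities for its Hermitian solutions through rank and inertia formulas. Thus the algebraic content of the design theorem is classical, and our subject is its proof.

\textit{Contribution.}
We prove all three statements of the main theorem of \citet{hm}, under the same assumptions, from the single identity \eqref{eq:key} below. The check that this formula generates all solutions is Penrose's, specialized to full column rank. A residual correction of the same form, with a weighted left inverse, was used by \citet{berman} to update mass matrices. The simplification lies in the positivity step: we start from a matrix that is already positive definite and is so small that the correction can only increase it. The same step gives their Theorem~7, with an explicit maximizer. As a complement, we write down the resulting noise covariance and find the infimum of the output distortion.

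\textit{Notation.}
All matrices are real, and $I$ is an identity matrix of the appropriate size. We write $P\succ Q$ ($P\succeq Q$) when $P$ and $Q$ are symmetric and $P-Q$ is positive definite (semidefinite). The symbols $\tr$ and $\lambda_{\min}$ stand for the trace and for the least eigenvalue of a matrix with real spectrum. Square roots of positive definite matrices are taken positive definite.

Section~\ref{sec:problem} recalls the design problem, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:opt} treats optimal designs. Section~\ref{sec:compare} compares the proof with other routes and gives an example, and Section~\ref{sec:end} concludes.

\section{Problem formulation}\label{sec:problem}

The setting is that of \citet{hm}. Let
\[
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),
\]
where $x(k)\in\R^n$, $u(k)\in\R^m$ and $y(k)\in\R^p$. The quantity to be protected is $x_0=x(0)$. Fix a horizon $K\geq1$, and stack the inputs and outputs at times $0,\dots,K-1$ into vectors $U$ and $Y$. Then
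\[
Y=\Ob x_0+\mathcal{T}_KU,\qquad
\Ob\coloneqq\begin{bmatrix}C^\top&(CA)^\top&\cdots&(CA^{K-1})^\top\end{bmatrix}^\top\in\R^{pK\times n}.
\]
Here $\mathcal{T}_K$ is block lower triangular, with $D$ on the diagonal and $CA^{i-j-1}B$ in position $(i,j)$ for $i>j$. The designer releases $U$ and $\tilde Y=Y+Z$, where $Z$ is Gaussian with mean zero and covariance $\Sigma\succ0$, and is independent of $x_0$ and $U$.

\begin{assumption}[Adversary]
The adversary has access to $A$, $B$, $C$, $D$, $U$, $\tilde Y$ and the law of $Z$, and uses an unbiased estimator of $x_0$.
\end{assumption}

\begin{assumption}[Observability]\label{as:rank}
The rank of $\Ob$ is $n$.
\end{assumption}

Consequently, the Gramian $\W\coloneqq\Ob^\top\Ob$ is positive definite, and
\begin{equation}\label{eq:L}
L\coloneqq\W^{-1}\Ob^\top\quad\text{satisfies}\quad L\Ob=I.
\end{equation}

The adversary's best estimator is generalized least squares, whose error covariance is $(\Ob^\top\Sigma^{-1}\Ob)^{-1}$. This matrix determines the confidence ellipsoids for $x_0$, also called privacy or confusion sets. These standard facts serve only to motivate the following problem, and the proofs do not use them.

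\begin{problem}\label{prob}
Given an $n\times n$ matrix $\Sigma_v\succ0$, find $\Sigma\succ0$ with $(\Ob^\top\Sigma^{-1}\Ob)^{-1}=\Sigma_v$.
\end{problem}

\section{Output Gaussian mechanism}\label{sec:main}

We take $X=\Sigma^{-1}$ as the unknown. The next result is Theorem~5 of \citet{hm}. Its second statement says that Problem~\ref{prob} always has a solution.

\begin{thm}\label{thm:main}
Let Standing Assumption~\ref{as:rank} hold, and let $\Sigma_v\succ0$. Put
\begin{gather*}
S_X\coloneqq\{X\in\R^{pK\times pK}\mid(\Ob^\top X\Ob)^{-1}=\Sigma_v\},\qquad
S_X^+\coloneqq\{X\in S_X\mid X\succ0\},\\
M\coloneqq\Ob\W^{-1}\Ob^\top,\qquad N\coloneqq\Sigma_v^{-1/2}\W^{-1}\Ob^\top.
\end{gather*}
Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $S_X=\{N^\top N+R-MRM\mid R\in\R^{pK\times pK}\}$, and in particular $S_X\neq\emptyset$;
\item $S_X^+\neq\emptyset$;
\item if $pK=n$, then $S_X^+=\{N^\top N\}$.
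\end{enumerate}
\end{thm}

\begin{proof}
Since $M=\Ob L=L^\top\Ob^\top$ and $N^\top N=L^\top\Sigma_v^{-1}L$, we have
\begin{equation}\label{eq:key}
\Phi(R)\coloneqq N^\top N+R-MRM=R+L^\top\bigl(\Sigma_v^{-1}-\Ob^\top R\,\Ob\bigr)L.
\end{equation}
The residual in parentheses is zero exactly when $R\in S_X$.

\textit{Statement (i):}
As $L\Ob=I$, \eqref{eq:key} gives $\Ob^\top\Phi(R)\Ob=\Sigma_v^{-1}$, so $\Phi(R)\in S_X$ for every $R$. Conversely, each $X\in S_X$ has zero residual, so $X=\Phi(X)$.

\textit{Statement (ii):}
As $\Sigma_v^{-1}\succ0$, we have $\Sigma_v^{-1}\succeq\beta\W$ for all small $\beta>0$. For such $\beta$,
\begin{equation}\label{eq:pos}
\Phi(\beta I)=\beta I+L^\top\bigl(\Sigma_v^{-1}-\beta\W\bigr)L\succeq\beta I\succ0.
\end{equation}

\textit{Statement (iii):}
If $\Ob$ is square, then $L\Ob=I$ gives $M=\Ob L=I$. Hence $S_X=\{N^\top N\}$ by (i), and its subset $S_X^+$ is nonempty by (ii).
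\end{proof}

\begin{rem}[Interpretation]
Under white noise of variance $1/\beta$, the adversary's Fisher information about $x_0$ is $\beta\W$. If the noise is strong enough, this lies below the permitted information $\Sigma_v^{-1}$. Formula \eqref{eq:pos} supplies exactly the missing amount by increasing the precision matrix of the noise, which therefore stays positive definite.
\end{rem}

\section{Optimal Gaussian mechanism design}\label{sec:opt}

The mean squared distortion of the released outputs is $\mathbb{E}(Z^\top Z)=\tr\Sigma$. It is at most $pK/\beta$ whenever $\Sigma^{-1}\succeq\beta I$ with $\beta>0$. For this reason \citet{hm} select a mechanism through the convex program
\begin{equation}\label{eq:sdp}
\max_{R\in\R^{pK\times pK},\ \beta>0}\ \beta\qquad\text{subject to}\qquad N^\top N+R-MRM\succeq\beta I.
\end{equation}
Their Theorem~7 gives its value. We recover that value by taking $\beta$ as large as the argument for \eqref{eq:pos} permits.

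\begin{thm}\label{thm:opt}
Under the hypotheses of Theorem~\ref{thm:main}, the value of \eqref{eq:sdp} is $\beta_{\rm opt}=\lambda_{\min}(\Sigma_v^{-1}\W^{-1})$, and it is attained with $R=\beta_{\rm opt}I$.
\end{thm}

\begin{proof}
If $\Phi(R)\succeq\beta I$, then $\Sigma_v^{-1}=\Ob^\top\Phi(R)\Ob\succeq\beta\W$. Conversely, if $\beta>0$ and $\Sigma_v^{-1}\succeq\beta\W$, then $R=\beta I$ is feasible by \eqref{eq:pos}. The largest such $\beta$ is the least eigenvalue of $\W^{-1/2}\Sigma_v^{-1}\W^{-1/2}$, and this matrix is similar to $\Sigma_v^{-1}\W^{-1}$.
\end{proof}

To generate the noise one needs the inverse of $\Phi(\beta I)$. It has the covariance structure, known from \citet{rao}, under which ordinary and generalized least squares agree. The next result records this inverse and combines it with the usual Gauss--Markov residual computation. It is not needed for the two theorems above.

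\begin{prop}\label{prop:cov}
Under the hypotheses of Theorem~\ref{thm:main}, for each $\sigma>0$ the matrix
\begin{equation}\label{eq:cov}
\Sigma(\sigma)\coloneqq\Ob\Sigma_v\Ob^\top+\sigma(I-M)
\end{equation}
is the inverse of $\Phi(\sigma^{-1}I)$ and solves Problem~\ref{prob}. The infimum of $\tr\Sigma$ over all solutions of Problem~\ref{prob} is $\tr(\Sigma_v\W)$. It is attained if and only if $pK=n$.
\end{prop}

\begin{proof}
By \eqref{eq:L}, we have $L(I-M)=0$, $(I-M)\Ob=0$ and $(I-M)^2=I-M$. Hence
\[
\Phi(\sigma^{-1}I)\,\Sigma(\sigma)
=\bigl(L^\top\Sigma_v^{-1}L+\sigma^{-1}(I-M)\bigr)\Sigma(\sigma)
=L^\top\Ob^\top+(I-M)=I.
\]
Both terms in \eqref{eq:cov} are positive semidefinite and their sum is invertible, so $\Sigma(\sigma)\succ0$. By Theorem~\ref{thm:main}(i), it solves Problem~\ref{prob}. Since $\tr M=\tr(L\Ob)=n$,
\begin{equation}\label{eq:trace}
\tr\Sigma(\sigma)=\tr(\Sigma_v\W)+\sigma(pK-n).
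\end{equation}

Now let $\Sigma$ be any solution, and put $H\coloneqq I-\Ob\Sigma_v\Ob^\top\Sigma^{-1}$. Expanding and using $\Ob^\top\Sigma^{-1}\Ob=\Sigma_v^{-1}$, we obtain
\[
\Sigma-\Ob\Sigma_v\Ob^\top=H\Sigma H^\top\succeq0.
\]
Thus $\tr\Sigma\geq\tr(\Sigma_v\W)$. Equality forces $\Sigma=\Ob\Sigma_v\Ob^\top$, and comparing ranks then gives $pK=n$. Finally, \eqref{eq:trace} tends to this bound as $\sigma\to0$, and equals it if $pK=n$.
\end{proof}

\begin{rem}[Choice of $\sigma$]
The choice $\sigma=1/\beta_{\rm opt}$ gives the mechanism of Theorem~\ref{thm:opt}, so no semidefinite program has to be solved numerically. When $pK>n$, every smaller $\sigma>0$ gives the same confusion set with strictly less distortion.
\end{rem}

\section{Comparison and example}\label{sec:compare}

\subsection{Other proofs}

\citet{hm} obtain statement (i) of Theorem~\ref{thm:main} by citing the pseudoinverse solution of $EXF=G$. For (ii), they regard $(M,N)$ as an auxiliary dynamical system. They compute the spectrum of $M$, verify the rank test for detectability, and invoke the equivalence of this test with a Lyapunov inequality, which supplies $R$. Their proof of the value of \eqref{eq:sdp} is a separate argument, based on a simultaneous diagonalization of $M$ and $N^\top N$ and a block matrix inequality. Here \eqref{eq:key} and \eqref{eq:pos} replace all these tools, and $R$ is explicit.

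The literature on $AXA^*=B$ allows arbitrary rank, so for a fair comparison its methods should first be reduced to the present case. We know of two short arguments that result.

\begin{enumerate}[label=(\alph*)]
\item \textit{Change of basis.} Complete $\Ob$ to an invertible matrix $T=[\,\Ob\ \ V\,]$. The design equation then fixes the leading block of $T^\top XT$, and $T^{-\top}\diag(\Sigma_v^{-1},I)T^{-1}\in S_X^+$. This requires a complement $V$, and the parametrization in (i) must still be derived.
\item \textit{Orthogonal projection.} Prove (i) as Penrose does, and take $R=I$, which gives $X=N^\top N+(I-M)$. One then shows that $I-M$ is an orthogonal projector, hence positive semidefinite, and that $\ker N\cap\ker(I-M)=\{0\}$.
\end{enumerate}

Both arguments split $\R^{pK}$ into the range of $\Ob$ and a complement, and establish positivity on the two parts. In \eqref{eq:pos} the term $\beta I$ is positive on the whole space, so this splitting is not needed. The saving in length over (a) and (b) is modest for (ii) alone. However, neither of their solutions is optimal for \eqref{eq:sdp} in general, while \eqref{eq:pos} is already the feasibility half of Theorem~\ref{thm:opt}.

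\subsection{Example}

Consider two compartments that exchange their contents at every step, with a sensor in the first. Take $K=3$ and
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad\Sigma_v=\diag(1,4),
\]
so that the second component is the more sensitive one. Then
\[
\Ob=\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix},\qquad
\W=\diag(2,1),\qquad
L=\begin{bmatrix}\frac12&0&\frac12\\0&1&0\end{bmatrix}.
\]
The residual of $\beta I$ is $\diag(1-2\beta,\frac14-\beta)$, which is positive semidefinite exactly when $\beta\leq\frac14$. At $\beta_{\rm opt}=\frac14$, formulas \eqref{eq:pos} and \eqref{eq:cov} give
\[
X=\frac18\begin{bmatrix}3&0&1\\0&2&0\\1&0&3\end{bmatrix},\qquad
\Sigma(4)=X^{-1}=\begin{bmatrix}3&0&-1\\0&4&0\\-1&0&3\end{bmatrix},
\]
and indeed $\Ob^\top X\Ob=\diag(1,\frac14)$. This mechanism has distortion $10$. In general $\tr\Sigma(\sigma)=6+\sigma$, and no solution of Problem~\ref{prob} reaches the infimum $6$.

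\section{Conclusion}\label{sec:end}

When the finite-horizon observability matrix has full column rank, the design theorem of \citet{hm} follows by correcting a small multiple of the identity by its residual. The largest multiple with a positive semidefinite residual solves their convex program. The resulting noise is in general correlated in time, and the argument does not address designs in which $\Sigma$ must be block diagonal.

\end{document}
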